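# GENERIC UNIQUENESS OF MLSVD BASED COMPLETION FROM SPARSELY OBSERVED FIBERS, WITH AN EXACT FIBER COUNT FOR MULTILINEAR RANK $(R,R,R)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilinear singular value decomposition (MLSVD) of an $I\times J\times K$ tensor can sometimes be retrieved from a subset of its mode-3 fibers. The conditions of Sørensen, Hendrikx and De Lathauwer require slices in which the number of observed fibers exceeds the rank. In this work, we remove that requirement for generic tensors in the noiseless case. For multilinear rank $(R,R,R)$ and at most $(R-1)/7$ observed fibers in each horizontal and lateral slice, we show that the completion over $\mathbb C$ is unique if and only if the observation graph is connected and at least $I+J+(R-1)^2$ fibers are observed. For arbitrary multilinear rank, we give a sufficient condition that combines a fiber count with the completability of a matrix of rank $\lceil\max(R_1,R_2)/R_3\rceil$. For random fibers with $I=J=n$, $R_3\ge\max(R_1,R_2)$ and $R_1+R_2=o(n)$, it yields the sharp threshold $\max(n\ln n,R_1R_2)$. The results concern uniqueness and do not provide an efficient algorithm.

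**Key words.** tensor, multilinear singular value decomposition, completion, fiber sampling, generic uniqueness, rigidity.

## 1. Introduction

The multilinear singular value decomposition (MLSVD) describes a tensor by one subspace per mode and a small core [5]. A tensor of low multilinear rank has few parameters, so a small part of it may determine the rest. In many datasets, the available part consists of whole fibers along one mode, such as time series recorded for some combinations of two experimental settings. The observed combinations form a binary $I\times J$ mask, and one would like to know which masks determine the tensor.

Sørensen, Hendrikx and De Lathauwer [13, Theorem 5.1] give sufficient conditions, under which the MLSVD can moreover be computed by linear algebra. Related results exist for the canonical polyadic decomposition [12] and for tensor trains [11]. The methods of [11, 13] find the column space of each unfolding separately, from fully observed submatrices. For multilinear rank $(R_1,R_2,R_3)$ with $R_1<I$ and $R_2<J$, the conditions of [13] therefore need a column of the mask with more than $R_1$ ones and a row with more than $R_2$ ones. If the fibers are spread evenly and all ranks equal $R$, this amounts to about $R\max(I,J)$ fibers or more. A parameter count asks for only about $I+J+R^2$.

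Another line of work studies completion through algebraic geometry and rigidity theory. For matrices, this view goes back to [10], and sufficient conditions in terms of graph connectivity are given in [6]. For tensors observed entry by entry, conditions for low multilinear rank are derived in [1] and sampling bounds for low canonical rank in [7]. Bounds for randomly placed entries do not carry over to fibers, because all frontal slices then share one mask. Even when the factor matrices are known, the masks that determine the core are the spanning sets of the tensor matroid, for which [2] gives combinatorial descriptions in special cases.

The contributions of this paper are the following. They concern generic noiseless tensors and completions over $\mathbb C$. Here $F$ is the number of observed fibers, and $\Delta$ is the largest number of ones in a row or column of the mask.

- We give a necessary and sufficient condition for multilinear rank $(R,R,R)$ and $\Delta\le(R-1)/7$. The completion is unique exactly when the graph of the mask is connected and $F\ge I+J+(R-1)^2$ (Theorem 5.2). A connected mask with one fiber less has finitely many completions, but more than one. The characterization of finiteness holds up to $\Delta\le(R-1)/2$. None of these masks satisfies the conditions of [13].
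- We give a sufficient condition for every multilinear rank (Theorem 5.1). If $R_3\ge\max(R_1,R_2)$, it asks only for connectivity and for a fiber count that depends on the dimensions, the ranks and the maximal degrees of the mask.
- For random $n\times n$ masks with $R_3\ge\max(R_1,R_2)$ and $R_1+R_2=o(n)$, we obtain the sharp threshold $\max(n\ln n,R_1R_2)$ (Corollary 5.3). When all ranks equal $\lfloor\sqrt n\rfloor$, this is $n\ln n$ fibers, whereas the conditions of [13] need at least $(1-o(1))n^{3/2}$.

The conditions of [13] retain two advantages: they apply to a given nongeneric tensor, and they come with a fast algorithm. Our results have neither feature.

Section 2 defines the problem. Section 3 derives rank conditions for spaces of sparse matrices. Section 4 applies them to tensors, and section 5 contains the uniqueness theorems.

**Notation.** Tensors are denoted by calligraphic letters. The rows of $A$ and $B$, written as column vectors, are $a_i$ and $b_j$. The all-ones vector is $\mathbf 1$ and the identity matrix is $\mathrm{Id}$. Orthogonality refers to the entrywise bilinear pairing, without conjugation.

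We write $\operatorname{td}(x\mid y)$ for the transcendence degree of $\mathbb Q(x,y)$ over $\mathbb Q(y)$, and $\operatorname{td}(x)$ if $y$ is empty. We use the chain rule $\operatorname{td}(x,y)=\operatorname{td}(y)+\operatorname{td}(x\mid y)$, and the fact that $\operatorname{td}(x\mid y)$ is at most the dimension of any variety over $\mathbb Q(y)$ that contains $x$. An array is *generic* (over $y$) if its entries are algebraically independent over $\mathbb Q$ (over $\mathbb Q(y)$). A point of an irreducible variety over $\mathbb Q$ is generic if its transcendence degree equals the dimension of the variety. It then lies in every nonempty Zariski open subset defined over $\mathbb Q$.

## 2. Multilinear singular value decomposition and observed fibers

### 2.1. Problem definition

Let $(R_1,R_2,R_3)$ be an attainable multilinear rank for $I\times J\times K$ tensors, and consider

$$\mathcal X=\mathcal G\cdot_1A\cdot_2B\cdot_3C,\qquad x_{ij:}=C\,g(a_i,b_j).$$

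Here $g(a,b)\in\mathbb C^{R_3}$ has entries $a^{\mathrm T}G_kb$, where $G_k$ is the $k$th frontal slice of the core. We call $\mathcal X$ *generic* if $(\mathcal G,A,B)$ is generic and $C$ has full column rank. This holds with probability one for real or complex parameters drawn from an absolutely continuous distribution.

The *mask* is the set $\omega$ of the $F$ positions $(i,j)$ for which $x_{ij:}$ is observed. We view it as a bipartite graph on the $I$ rows and $J$ columns, and write $\nu(\cdot)$ for the set of neighbors. The largest degree of a row is $\Delta_1$, that of a column is $\Delta_2$, and $\Delta=\max(\Delta_1,\Delta_2)$. The space of $I\times J$ matrices that vanish outside $\omega$ is $\mathbb C^\omega$.

A *completion* is a complex tensor of multilinear rank at most $(R_1,R_2,R_3)$ that has the same observed fibers as $\mathcal X$. If it is unique, then the observed fibers determine the MLSVD up to its usual indeterminacies.

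A fully observed submatrix of the mode-1 unfolding has at most $\Delta_2$ rows. If $\Delta_2\le R_1<I$, those of rank $R_1$ have full row rank, and their column spaces impose no constraint on $\operatorname{range}(A)$. The conditions of [13, Theorem 5.1] then fail. The same holds if $\Delta_1\le R_2<J$.

The matrix $C$ can be eliminated. Multiplication by $C$ maps the completions of $\mathcal G\cdot_1A\cdot_2B$ injectively to those of $\mathcal X$. If the matrices $a_ib_j^{\mathrm T}$, $(i,j)\in\omega$, span $\mathbb C^{R_1\times R_2}$, then the observed fibers span $\operatorname{range}(C)$ and this map is onto. Otherwise the core can be perturbed without changing the observations, and both tensors have infinitely many completions. **From now on, $K=R_3$ and $C=\mathrm{Id}$.**

### 2.2. Basic properties

The tensors of multilinear rank at most $(R_1,R_2,R_3)$ form an irreducible variety $V$ of dimension

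$$N=R_1R_2R_3+R_1(I-R_1)+R_2(J-R_2).$$

A point of $V$ is *regular* if its mode-1 and mode-2 ranks are $R_1$ and $R_2$. Such a point is smooth, and its factorization is unique up to changes of basis in $A$ and $B$. Its tangent space (cf. [9]) consists of the tensors with slices

$$\dot AG_kB^{\mathrm T}+A\dot G_kB^{\mathrm T}+AG_k\dot B^{\mathrm T}.\tag{2.1}$$

Let $\pi$ be the restriction to the observed fibers. The mask is *rigid* if $\pi$ is injective on the tangent space at some regular point, and hence at every generic point. A *stress* at a regular point is a tensor that is supported on the observed fibers and orthogonal to the tangent space. The next lemma is standard. Its statement about stresses is an argument of Connelly [4].

**Lemma 2.1.** *Let $\mathcal X$ be generic.*

*(a) If there are finitely many completions, then $\omega$ is connected, $F\ge R_1R_2$ and $R_3F\ge N$.*

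*(b) If $\omega$ is rigid, then there are finitely many completions. Each is a generic point of $V$, is algebraic over $\mathbb Q(\pi(\mathcal X))$, and has the same stresses as $\mathcal X$.*

*Proof.* (a) If $\omega$ is disconnected, multiply the $a_i$ of one component by $\tau$ and its $b_j$ by $1/\tau$. This gives infinitely many completions. The bound $F\ge R_1R_2$ follows from the perturbation of the core mentioned above, and $R_3F\ge N$ from the fiber dimension theorem.

(b) The closure of $\pi(V)$ has dimension $N$, and $\pi(\mathcal X)$ is a generic point of it. Hence the fiber of $\pi$ over this point is finite. A completion $\mathcal X'$ satisfies $N=\operatorname{td}(\pi(\mathcal X))\le\operatorname{td}(\mathcal X')\le N$, so it is generic and algebraic over $\mathbb Q(\pi(\mathcal X))$. The tangent spaces at $\mathcal X$ and $\mathcal X'$ are both mapped onto the tangent space of $\overline{\pi(V)}$ at the smooth point $\pi(\mathcal X)$. The stresses form the orthogonal complement of that space. ∎

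**Lemma 2.2.** *Let $\mathcal X$ be generic, $R_3\ge\max(R_1,R_2)$ and $\omega$ connected. A completion equals $\mathcal X$ if it has a factorization $(\mathcal G,A',B')$ with the same core and with $a'_i=a_i$ for some $i$. In particular, it equals $\mathcal X$ if it agrees with $\mathcal X$ on a subtensor formed by $R_1$ rows and $R_2$ columns.*

*Proof.* The maps $g(a_i,\cdot)$ and $g(\cdot,b_j)$ are injective. For $(i,j)\in\omega$, it follows that $a'_i=a_i$ if and only if $b'_j=b_j$, and connectivity gives the first claim. The subtensor in the second claim is regular, so its two factorizations coincide after changes of basis. ∎

## 3. Sparse matrices: algebraic rank conditions

For a subspace $S\subseteq\mathbb C^\omega$ of dimension $s$ and matrices $A\in\mathbb C^{I\times p}$, $B\in\mathbb C^{J\times q}$, consider the compression

$$\Phi_{A,B}:S\to\mathbb C^{p\times q},\qquad Z\mapsto A^{\mathrm T}ZB.$$

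Surjectivity of this map will give finiteness of the completions. Its kernel will decide uniqueness near the parameter count.

### 3.1. Surjectivity

For $S=\mathbb C^\omega$, surjectivity means that $\omega$ spans the tensor matroid of [2]. The proof below combines a standard degeneration to a coordinate subspace with the argument behind Shearer's entropy inequality [3], applied to transcendence degrees.

**Theorem 3.1.** *Let $p,q\ge1$. If*

$$s\ge\max(pq,\ p\Delta_1+q\Delta_2),$$

*then $\Phi_{A,B}$ is surjective for all $(A,B)$ in a nonempty Zariski open set.*

*Proof.* Give position $(i,j)$ the weight $w_{ij}=iJ+j$. Gaussian elimination yields a set $\sigma\subseteq\omega$ of $s$ positions and a basis $Z^{(ij)}$, $(i,j)\in\sigma$, of $S$, where $Z^{(ij)}$ equals one at $(i,j)$ and vanishes at all positions of lower weight. Replace $a_i$ by $\tau^{iJ}a_i$ and $b_j$ by $\tau^jb_j$. The compression of $\tau^{-w_{ij}}Z^{(ij)}$ then tends to $a_ib_j^{\mathrm T}$ as $\tau\to0$. It therefore suffices to show that these limits span $\mathbb C^{p\times q}$ for generic $(A,B)$.

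Suppose they do not. Then $a_i^{\mathrm T}Hb_j=0$ on $\sigma$ for a matrix $H$ of rank $h\ge1$. Put

$$\lambda=\frac{s}{pq}\ge1,\qquad\alpha=\frac{p\Delta_1}{p\Delta_1+q\Delta_2},\qquad\beta=1-\alpha,$$

so that $\Delta_1\le\lambda\alpha q$ and $\Delta_2\le\lambda\beta p$. After transposing if necessary, we have $\alpha(q-h)\le\beta(p-h)$. Hence $\kappa=\beta h+\alpha(q-h)$ satisfies $0<\kappa\le\beta p$.

Write $H=H_1H_2$ with $H_2\in\mathbb C^{h\times q}$ in reduced row echelon form, and scale $H$ so that an entry of $H_1$ is one. Then $\operatorname{td}(H_2)\le h(q-h)$ and $\operatorname{td}(H_1)<hp$. Define

$$\delta_j=q-\operatorname{td}(b_j\mid H_2,b_1,\dots,b_{j-1})\ge0,\qquad\delta=\sum_j\delta_j,\qquad\eta=h(q-h)-\delta.$$

We have $\operatorname{td}(B\mid H_2)=qJ-\delta$. Since $B$ is generic, $\eta\ge0$.

Let $n_i$ be the degree of row $i$ in $\sigma$, and let $t_i$ be the rank of the vectors $H_2b_j$ with $(i,j)\in\sigma$. Given $H$ and $B$, the vector $a_i$ satisfies $t_i$ independent linear equations. The chain rule gives $pI+qJ<h(q-h)+hp+(qJ-\delta)+(pI-\sum_it_i)$, that is,

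$$\sum_it_i-hp<\eta.\tag{3.1}$$

Given $H_2$, the condition that the $n_i$ vectors $H_2b_j$ have rank at most $t_i$ has codimension $(n_i-t_i)(h-t_i)$. On the other hand, these $b_j$ together have transcendence degree at least $\sum_{j:(i,j)\in\sigma}(q-\delta_j)$ over $H_2$, by the chain rule. Thus $(n_i-t_i)(h-t_i)\le\sum_{j:(i,j)\in\sigma}\delta_j$. Summing over $i$ yields

$$\sum_i(n_i-t_i)(h-t_i)\le\Delta_2\delta\le\lambda\beta p\delta.\tag{3.2}$$

The convex function $\phi(z)=(\alpha q-z)(h-z)$ lies above its tangent at $\alpha h$, which is the decreasing function

$$\ell(z)=\alpha\beta h(q-h)+\kappa(\alpha h-z).$$

For $n_i>0$, put $c_i=n_i/(\lambda\alpha q)\le1$ and $z_i=t_i/c_i\ge t_i$. We claim that

$$\lambda^{-1}(n_i-t_i)(h-t_i)\ge c_i\ell(z_i).\tag{3.3}$$

If $z_i\ge\alpha q$, this holds because $\ell(z_i)\le\ell(\alpha q)\le\phi(\alpha q)=0$. Otherwise, the left-hand side is at least

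$$(n_i/\lambda-t_i)(h-t_i)=c_i(\alpha q-z_i)(h-t_i)\ge c_i\phi(z_i)\ge c_i\ell(z_i).$$

Now sum (3.3), using $\sum_ic_i=p/\alpha$ and (3.2). This gives $\beta p\delta\ge\beta ph(q-h)+\kappa(hp-\sum_it_i)$. Together with (3.1), we obtain the contradiction

$$\beta p\eta\le\kappa\Big(\sum_it_i-hp\Big)<\kappa\eta\le\beta p\eta.\qquad∎$$

### 3.2. The kernel near the critical dimension

In this subsection, $p=q=r$, the mask is connected and $\Delta\le r/7$. We take for $S$ the *cycle space*, which consists of the matrices in $\mathbb C^\omega$ with zero row and column sums. It has dimension $s=F-I-J+1$. A matrix is orthogonal to $S$ if and only if its entries on $\omega$ have the form $x_i+y_j$.

A matrix $Z\in\mathbb C^\omega$ of rank $k$ is a rational function of the $k$ rows and $k$ columns through a nonsingular $k\times k$ submatrix. These share at least $k$ nonzero entries, so

$$\operatorname{td}(Z)\le k(2\Delta-1).\tag{3.4}$$

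**Lemma 3.2.** *Let $s=r^2+e$ with $e\in\{0,1\}$, and let $\operatorname{td}(A,B)\ge r(I+J)-1+e$. If $Z\in\ker\Phi_{A,B}$ has an entry equal to one, then $\operatorname{td}(Z)=s-1$, $\operatorname{rank}(Z)\ge7r/2$, and $B$ is generic over $Z$. In particular, a homogeneous polynomial over $\mathbb Q$ that vanishes at $Z$ vanishes on $S$.*

*Proof.* Let $k=\operatorname{rank}(Z)$ and $t=\operatorname{rank}(ZB)$. Then $\operatorname{td}(B\mid Z)\le rJ-(k-t)(r-t)$ and $\operatorname{td}(A\mid Z,B)\le rI-rt$. By the chain rule, (3.4) and $\operatorname{td}(Z)\le s-1$,

$$(k-t)(r-t)+rt\le\operatorname{td}(Z)+1-e\le\min(2k\Delta,r^2).$$

The left-hand side equals $kr-t(k-t)$. If $k\le2r$, this is at least $kr/2>2k\Delta$. Hence $k>2r$. The left-hand side also equals $r^2+(r-t)(k-t-r)$, which forces $t=r$. Equality must then hold in the chain rule estimate, so $\operatorname{td}(Z)=s-1$ and $\operatorname{td}(B\mid Z)=rJ$. Finally, $2k\Delta\ge r^2$ gives $k\ge7r/2$. ∎

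**Lemma 3.3.** *Let $Z\in\mathbb C^\omega$ have rank $k\ge7r/2$, and let $B$ be generic over $Z$. If $L\in\mathbb C^\omega$ and $\Lambda\in\mathbb C^{r\times r}$ satisfy $LB=ZB\Lambda$, then $(L,\Lambda)$ is a multiple of $(Z,\mathrm{Id})$.*

*Proof.* Subtract a multiple of $(Z,\mathrm{Id})$ so that $\rho=\operatorname{rank}(L)\le\operatorname{rank}(L-\mu Z)$ for all $\mu$. Let $m=\operatorname{rank}(\Lambda)$. If $m=0$, then $LB=0$. Since any $\Delta$ rows of $B$ are independent, $L=0$ and we are done.

Suppose that $m\ge1$, and let $c$ be the rank of the operator $Y\mapsto LY-ZY\Lambda$. Triangularizing $\Lambda$ makes this operator block triangular with $r$ diagonal blocks of the form $L-\mu Z$, so $c\ge r\rho$. Reducing modulo $\operatorname{range}(L)$ gives $c\ge m(k-\rho)$. As $B$ lies in the kernel and is generic over $Z$,

$$c\le\operatorname{td}(L,\Lambda\mid Z)\le2\Delta\rho+m(2r-m)\le\tfrac27c+m(2r-m).$$

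It follows that

$$k\le\frac cm+\frac cr\le\frac75(2r-m)\Big(1+\frac mr\Big)\le\frac75\cdot\frac94\,r<\frac72\,r,$$

which is a contradiction. ∎

The next result will produce a second completion at the parameter count. The exchange of $A$ for $Z'$ in its proof follows the symmetry argument for geometric rank in [8].

**Proposition 3.4.** *If $s=r^2$, then there are $A,B$, a matrix $Z\in S$ and vectors $x\in\mathbb C^I$, $y\in\mathbb C^J$ such that*

$$\ker\Phi_{A,B}=\operatorname{span}(Z),\qquad a_i^{\mathrm T}b_j+x_i+y_j=0\ \text{ on }\omega,\qquad x^{\mathrm T}Zy\ne0.$$

*Proof.* By Theorem 3.1, $\det\Phi_{A,B}$, computed in rational bases, is a nonzero homogeneous polynomial of positive degree. Choose a zero $(A,B)$ with $\operatorname{td}(A,B)=r(I+J)-1$. By Lemma 3.2, the kernel meets a rational hyperplane of $S$ only in zero. It is therefore spanned by one matrix $Z$. After scaling, $Z$ and $B$ satisfy the assumptions of Lemma 3.3.

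Let $H$ be orthogonal to the range of $\Phi_{A,B}$, with an entry equal to one, and let $h=\operatorname{rank}(H)$. We show that $h=r$. Let $c$ be the rank of the map $Z'\mapsto Z'BH^{\mathrm T}$ on $S$. The matrix $A$ is orthogonal to its range, so $\operatorname{td}(A\mid B,H)\le rI-c$. Since $\operatorname{td}(H)\le h(2r-h)-1$, we get

$$\operatorname{td}(B\mid H)\ge rJ+c-h(2r-h).$$

Choose $Z'$ in the kernel of this map with $\operatorname{td}(Z'\mid B,H)=r^2-c$, and let $k'$ be its rank. Then $\operatorname{td}(B,Z'\mid H)\ge rJ+(r-h)^2$, whereas $\operatorname{td}(B\mid Z',H)\le rJ-k'h$. Hence

$$(r-h)^2+k'h\le\operatorname{td}(Z')\le\min(2k'\Delta,r^2).$$

The bound $r^2$ gives $k'<2r$, and the other bound gives $(r-h)^2\le k'(2\Delta-h)$. If $h<2\Delta$, these imply $r^2\le4r\Delta$, which is false. Thus $h\ge2\Delta$, and then $h=r$.

Replace $A$ by $AH$. The kernel does not change, and $AB^{\mathrm T}$ is now orthogonal to $S$. Keeping $B$ and $Z$ fixed, consider the linear space $E$ of triples $(\tilde A,x,y)$ with

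$$\tilde A^{\mathrm T}ZB=0,\qquad\tilde a_i^{\mathrm T}b_j+x_i+y_j=0\ \text{ on }\omega.$$

The matrix $A$ occurs in such a triple. Hence $\ker\Phi_{\tilde A,B}=\operatorname{span}(Z)$ on a nonempty Zariski open subset of $E$.

Every pair $(x,y)$ also occurs in a triple. Indeed, the linear relations on the range of the map $\tilde A\mapsto((\tilde AB^{\mathrm T})|_\omega,\tilde A^{\mathrm T}ZB)$ correspond to the solutions of $LB=ZB\Lambda$. By Lemma 3.3, this range is the hyperplane of all pairs $(U,T)$ with $\sum_{ij}z_{ij}u_{ij}=\operatorname{tr}(T)$. Since $Z\in S$, it contains the pair with $u_{ij}=-x_i-y_j$ and $T=0$. Thus $x^{\mathrm T}Zy\ne0$ on a nonempty Zariski open subset of $E$ as well, and the two subsets intersect. ∎

## 4. Tensor completion: rigidity and redundancy

Define

$$d=\Big\lceil\frac{\max(R_1,R_2)}{R_3}\Big\rceil,\qquad p=R_1-d,\qquad q=R_2-d.$$

Since $R_1\le R_2R_3$ and $R_2\le R_1R_3$, we have $p,q\ge0$.

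A mask with $I,J\ge d$ is *$d$-completable* if no nonzero matrix $XB_0^{\mathrm T}+A_0Y^{\mathrm T}$ vanishes on it, where $A_0\in\mathbb C^{I\times d}$ and $B_0\in\mathbb C^{J\times d}$ are jointly generic. This is the usual rank condition for a generic rank-$d$ matrix to have finitely many completions [10]. For $d=1$, it says that the mask is connected. We compare the *surplus* $s$ of the mask with a number $\theta$:

$$s=F-d(I+J-d),\qquad\theta=\max(pq,\ p\Delta_1+q\Delta_2).\tag{4.1}$$

### 4.1. A condition for rigidity

**Proposition 4.1.** *A $d$-completable mask with $s\ge\theta$ has at least $R_1$ rows and $R_2$ columns, and it is rigid.*

*Proof.* For generic $(A_0,B_0)$, the matrices $XB_0^{\mathrm T}+A_0Y^{\mathrm T}$ form a space of dimension $d(I+J-d)$, which restricts injectively to $\omega$. Hence

$$S=\{Z\in\mathbb C^\omega:A_0^{\mathrm T}Z=0,\ ZB_0=0\}$$

has dimension $s$. Any $d$ rows of $Z\in S$ are determined by the other rows, so $p\Delta_1\le s\le(I-d)\Delta_1$. This gives $I\ge R_1$, and similarly $J\ge R_2$.

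Choose a core in which each slice $G_k$ consists of a $d\times d$ identity submatrix and zeros, such that every row and column index is used in some slice. This is possible because $dR_3\ge\max(R_1,R_2)$. With generic $(A,B)$, it gives a regular point of $V$.

Fix $k$. Let $A_0,B_0$ hold the columns of $A,B$ used by $G_k$, and let $A_1,B_1$ hold the others. The slice (2.1) of a tangent tensor has the form

$$XB_0^{\mathrm T}+A_0Y^{\mathrm T}+A_1HB_1^{\mathrm T}.\tag{4.2}$$

If it vanishes on $\omega$, then $H$ is orthogonal to $A_1^{\mathrm T}ZB_1$ for every $Z\in S$. The pair $(A_1,B_1)$ is generic over $(A_0,B_0)$, so Theorem 3.1 gives $H=0$. (If $pq=0$, the last term is absent.) By $d$-completability, the slice is zero. ∎

### 4.2. Removable rows and columns

A row or column is *removable* if the smaller mask obtained by deleting it is rigid. Tanigawa [14] showed that a generic framework is globally rigid if it stays rigid after the deletion of any vertex. The next lemma adapts this idea. Here two adjacent removable vertices already determine the core.

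**Lemma 4.2.** *Let $\omega$ be rigid, $\mathcal X$ generic, and $(\mathcal G',A',B')$ a factorization of a completion. There are nonsingular matrices $P_i$, one for each removable row $i$, and $Q_l$, one for each removable column $l$, such that $a'_i=P_ia_i$ and $b'_l=Q_lb_l$. If $(i,l)\in\omega$ and both $i$ and $l$ are removable, then*

$$g(a,b)=g'(P_ia,Q_lb)\quad\text{for all }a,b.\tag{4.3}$$

*Proof.* For a removable row $i$, let $M$ and $M'$ be the matrices of the maps

$$a\mapsto(g(a,b_j))_{j\in\nu(i)},\qquad a\mapsto(g'(a,b'_j))_{j\in\nu(i)}.$$

The completion is a generic point of $V$ by Lemma 2.1. Both maps are therefore injective, since a nonzero kernel vector, used as $\dot a_i$, would contradict rigidity. We will show that $M=M'P_i$ for a matrix $P_i$, which is then unique and nonsingular. The matrices $Q_l$ are defined in the same way.

These assertions and (4.3) are unaffected by changes of basis in $A'$ and $B'$. We may thus assume that $R_1$ rows of $A'$ other than row $i$ form the identity. We assume the same for $R_2$ rows of $B'$, avoiding row $l$ when proving (4.3). Then $\mathcal G'$ is a subtensor of the completion. Each $a'_m$ is obtained by a linear solve from the fibers in row $m$ and the selected columns, and similarly for each $b'_j$.

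Let $\mathbb K_i$ be the algebraic closure of the field generated by all parameters of $\mathcal X$ except $a_i$. By Lemma 2.1, applied to the mask without row $i$, the entries of $\mathcal G'$ and $B'$ lie in $\mathbb K_i$. So do those of $M$ and $M'$. We have $Ma_i=M'a'_i$, and $a_i$ is generic over $\mathbb K_i$. Every left null vector of $M'$ over $\mathbb K_i$ therefore annihilates $M$. This gives $M=M'P_i$ and $a'_i=P_ia_i$.

Now let $(i,l)\in\omega$ with $l$ removable, and define $\mathbb L_l$ like $\mathbb K_i$, omitting $b_l$. The entries of $\mathcal G'$, of $Q_l$ and of the $b'_j$ with $j\ne l$ lie in $\mathbb L_l$. Since $l$ is removable, $M'$ remains injective without its block $j=l$. The other blocks thus determine $P_i$, so its entries lie in $\mathbb L_l$ too. The block $j=l$ reads $g(\cdot,b_l)=g'(P_i\,\cdot,Q_lb_l)$. This is a linear relation in $b_l$ with coefficients in $\mathbb L_l$, so it holds identically. ∎

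### 4.3. A property of the cycle space

Consider a connected mask in which all degrees are at least two. An *end block* is a maximal 2-connected subgraph that contains at most one cut vertex of the mask. Either the whole graph is 2-connected, or it has at least two end blocks. Every end block has at least two rows, at least two columns, and an edge that avoids the cut vertex.

**Lemma 4.3.** *Let $\Gamma$ be an end block with at least as many rows as columns. There is a nonempty set $\gamma$ of rows with $\nu(\gamma)$ contained in $\Gamma$ and $|\nu(\gamma)|=|\gamma|+1$, and a matrix in the cycle space whose rows indexed by $\gamma$ are linearly independent.*

*Proof.* Choose a row $i_0$ of $\Gamma$, taking the cut vertex if that is a row. The other rows of $\Gamma$ have all their neighbors in $\Gamma$, and they form a set $\gamma$ with $|\nu(\gamma)|\le|\gamma|+1$. Replace $\gamma$ by a minimal nonempty subset with this property. Every nonempty proper subset $\gamma'$ then has at least $|\gamma'|+2$ neighbors. This, or the degree assumption if $|\gamma|=1$, gives $|\nu(\gamma)|=|\gamma|+1$.

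Since $\Gamma$ is 2-connected, there are two paths from $i_0$ to $\nu(\gamma)$ that share only $i_0$ and meet $\nu(\gamma)$ only in their endpoints $j\ne j'$. Their union is a path from $j$ to $j'$ that avoids $\gamma$.

Let $M$ be a $\gamma\times\nu(\gamma)$ matrix with generic entries on $\omega$ and zeros elsewhere. By Hall's theorem, deleting any column leaves a nonsingular matrix. Hence $M$ has full row rank and a null vector $v$ without zero entries. Again by Hall's theorem, deleting columns $j,j'$ and any row leaves a nonsingular, possibly empty, matrix. So there is a vector $u$ without zero entries such that $u^{\mathrm T}M$ is supported on $\{j,j'\}$.

The matrix $\operatorname{diag}(u)M\operatorname{diag}(v)$ has zero row sums. Its column sums vanish, except for two opposite values at $j$ and $j'$. Entries of alternating sign along the path cancel these two values without changing the rows in $\gamma$. ∎

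## 5. MLSVD of a fiber-wise observed tensor: uniqueness conditions

### 5.1. Arbitrary multilinear rank

**Theorem 5.1.** *Let $\mathcal X$ be a generic tensor of multilinear rank $(R_1,R_2,R_3)$ with a $d$-completable mask, and let $s$ and $\theta$ be as in (4.1).*

*(a) If $s\ge\theta$, then there are finitely many completions.*

*(b) The completion is unique if*

$$\begin{cases}s\ge\theta+\Delta-d,\\ d=1,\text{ or the mask stays $d$-completable after deleting any one row or column.}\end{cases}$$

*In particular, if $R_3\ge\max(R_1,R_2)$, the completion is unique for every connected mask with*

$$F\ge I+J+\Delta-2+\max\big((R_1-1)(R_2-1),\ (R_1-1)\Delta_1+(R_2-1)\Delta_2\big).\tag{5.1}$$

*Proof.* Part (a) follows from Proposition 4.1 and Lemma 2.1. For (b), note that all degrees in a $d$-completable mask are at least $d$, so $s\ge\theta$ and the mask is rigid. Deleting a vertex lowers the surplus by at most $\Delta-d$. A vertex is therefore removable whenever its deletion preserves $d$-completability.

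Suppose first that this holds for every vertex. Then (4.3) holds on every edge. In this identity, each of $P_i$ and $Q_l$ determines the other, because the completion is regular. The mask is connected by Lemma 2.1, so all $P_i$ are equal and all $Q_l$ are equal. Hence $g'(a'_i,b'_j)=g(a_i,b_j)$ for all $i,j$.

Now let $d=1$. If $s=0$, then $\Delta=1$ and the tensor consists of one observed fiber. Otherwise, delete vertices of degree one until none remain. This preserves connectivity and the surplus. By Proposition 4.1 and Lemma 2.2, it suffices to prove uniqueness for the remaining subtensor. An end block contains an edge $(i,l)$ whose endpoints are not cut vertices, and both are removable. By Lemma 4.2, every completion has a factorization with core $\mathcal G$ and $a'_i=a_i$. Lemma 2.2 concludes the proof. ∎

*Discussion.* For multilinear rank $(10,10,10)$ and $I=J=100$, every connected mask with $\Delta\le4$ and at least 283 fibers determines a generic tensor. By Lemma 2.1, no mask with fewer than 280 fibers does.

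The degree term in (5.1) is needed, up to terms of lower order. Let $d=1$ and $p,q\ge1$. Observe $p$ rows on $\Delta_1-1\ge q$ common columns, and $q$ other columns on $\Delta_2-1\ge p$ other common rows. Join one of the $p$ rows to one of the $q$ columns. This connected mask has surplus $(p-1)(\Delta_1-2)+(q-1)(\Delta_2-2)$. Choose $\xi\ne0$ orthogonal to the $p=R_1-1$ vectors $a_i$, and $\zeta\ne0$ orthogonal to the $q=R_2-1$ vectors $b_j$. Adding a multiple of $\xi\zeta^{\mathrm T}$ to a core slice changes no observed fiber.

### 5.2. Multilinear rank $(R,R,R)$

We now come to the main result.

**Theorem 5.2.** *Let $\mathcal X\in\mathbb C^{I\times J\times K}$ be a generic tensor of multilinear rank $(R,R,R)$. Suppose that $F\ge1$ mode-3 fibers are observed, with at most $\Delta$ in each row and column of the mask.*

*(a) If $\Delta\le(R-1)/2$, then there are finitely many completions if and only if the mask is connected and $F\ge I+J+(R-1)^2-1$.*

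*(b) If $\Delta\le(R-1)/7$, then the completion over $\mathbb C$ is unique if and only if*

$$\begin{cases}\text{the mask is connected},\\ F\ge I+J+(R-1)^2.\end{cases}$$

*Proof.* Put $r=R-1$. Here $d=1$, $s=F-I-J+1$ and $\theta=r^2$. The inequality $RF\ge N$ is equivalent to $s\ge r^2$. Part (a) thus follows from Lemma 2.1 and Theorem 5.1. For (b), it remains to consider connected masks and to prove uniqueness for $s>r^2$ and nonuniqueness for $s=r^2$.

Both cases use a tensor $\mathcal X_0$ with generic factor matrices and diagonal core, $G_k=e_ke_k^{\mathrm T}$. By the proof of Proposition 4.1, $\pi$ is injective on the tangent space at $\mathcal X_0$.

*Uniqueness for $s>r^2$.* Discard edges that lie on cycles until $s=r^2+1$. As in the proof of Theorem 5.1, we may then assume that all degrees are at least two. After transposing if necessary, let $\Gamma$ and $\gamma$ be as in Lemma 4.3.

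We first construct stresses at $\mathcal X_0$. Fix $k$. Let $u,v$ be the $k$th columns of its factor matrices, and let $A_1,B_1$ hold the other columns. The pair $(\operatorname{diag}(u)^{-1}A_1,\operatorname{diag}(v)^{-1}B_1)$ is generic. Since $s>r^2$, the corresponding compression of the cycle space has a kernel element $Z\ne0$. By Lemmas 3.2 and 4.3, the rows of $Z$ in $\gamma$ are linearly independent. By (4.2), the tensor with $k$th slice

$$\operatorname{diag}(u)^{-1}Z\operatorname{diag}(v)^{-1}$$

and all other slices zero is a stress.

Consider the horizontal slices, with index in $\gamma$, of all stresses. They can be viewed as vectors in $(\mathbb C^R)^{\nu(\gamma)}$, a space of dimension $R|\gamma|+R$. At $\mathcal X_0$, the stresses just constructed show that these vectors span a space of dimension at least $R|\gamma|$. The stresses form a vector bundle over the open set of regular points at which $\pi$ is injective on the tangent space. The same lower bound therefore holds at the generic point $\mathcal X$.

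Let $(\mathcal G',A',B')$ be a factorization of a completion. It has the same stresses as $\mathcal X$, by Lemma 2.1. A stress is orthogonal to the tangent tensors obtained by varying one row $i\in\gamma$ of the first factor matrix. Hence both spaces

$$\{(g(a,b_j))_{j\in\nu(\gamma)}:a\in\mathbb C^R\},\qquad\{(g'(a,b'_j))_{j\in\nu(\gamma)}:a\in\mathbb C^R\}\tag{5.2}$$

are orthogonal to the horizontal slices above. Both have dimension $R$, and the orthogonal complement of those slices has dimension at most $R$. So the two spaces are equal.

This equality lets us enlarge the mask. Choose distinct $j,j'\in\nu(\gamma)$. Append $\Delta-2$ new rows to $A$, generic over the other parameters, and observe each in columns $j$ and $j'$. By (5.2), the given completion extends to a completion of the enlarged generic tensor. The enlarged mask has surplus $r^2+\Delta-1$. Its degrees are at most $\Delta$, except at $j$ and $j'$, where they are at most $2\Delta$. In particular, $\theta$ is still $r^2$.

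The mask before enlargement has an edge $(i,l)$ such that $l\notin\{j,j'\}$ and neither endpoint is a cut vertex. If $\Gamma$ is the whole graph, this follows from $F>2\Delta$. Otherwise, take an edge of another end block that avoids its cut vertex. Deleting $i$ or $l$ from the enlarged mask leaves a connected mask with surplus at least $r^2$. Both are therefore removable, and Lemmas 4.2 and 2.2 show that the completion is $\mathcal X$.

*Nonuniqueness for $s=r^2$.* In this part, $A$ and $B$ have $r$ columns. For $u\in\mathbb C^I$ with $u_1=1$, $v\in\mathbb C^J$ and $H\in\mathbb C^{r\times r}$, let $\mathcal T(u,v,H,A,B)\in V$ be the tensor with slices

$$uv^{\mathrm T}+AHB^{\mathrm T},\qquad A_{:1}B_{:1}^{\mathrm T},\quad\dots,\quad A_{:r}B_{:r}^{\mathrm T}.$$

Its observed fibers depend only on

$$f(u,v,H,A,B)=\big((uv^{\mathrm T}+AHB^{\mathrm T})|_\omega,\ A,\ B\big).$$

Since $F=I+J-1+r^2$, the source and target of $f$ have the same dimension.

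Call a parameter point *good* if $[u\ A]$ and $[v\ B]$ have full column rank, so that $\mathcal T$ is regular, and $\pi$ is injective on the tangent space at $\mathcal T$. The good points form a Zariski open set. It is nonempty because $\mathcal X_0$ arises with $H=0$.

Take $A,B,Z,x,y$ from Proposition 3.4. Subtracting a constant from $x$ and adding it to $y$ preserves their properties, so assume $x_1=0$. At $(\mathbf 1,\mathbf 1,0,A,B)$, the differential of $f$ is

$$\big((\dot u_i+\dot v_j+a_i^{\mathrm T}\dot Hb_j)_{(i,j)\in\omega},\ \dot A,\ \dot B\big).$$

The orthogonal complement of its range is spanned by $(Z,0,0)$. Its kernel is therefore one-dimensional, and it is spanned by $(x,y,\mathrm{Id},0,0)$. Along this direction,

$$f(\mathbf 1+\tau x,\mathbf 1+\tau y,\tau\,\mathrm{Id},A,B)=\big((\mathbf 1\mathbf 1^{\mathrm T}+\tau^2xy^{\mathrm T})|_\omega,\ A,\ B\big).$$

Since $x^{\mathrm T}Zy\ne0$, the second derivative along the kernel lies outside the range of the differential. By the inverse function theorem and the Morse lemma with parameters, $f$ has the form $(w,\tau)\mapsto(w,\tau^2)$ in local holomorphic coordinates. The good points are open and dense, so two distinct good points have the same image under $f$.

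These two points give distinct tensors. Indeed, they share $A$ and $B$. Reducing the first slice modulo $\operatorname{range}(B)$ on the right determines $u$, since $u_1=1$. Reducing it modulo $\operatorname{range}(A)$ on the left then determines $v$, and $H$ follows.

We have found two distinct regular points of $V$ with the same observed fibers. Since $RF=N$, the restriction of $\pi$ to $V$ is locally biholomorphic at both. Hence all tensors in a Euclidean open subset of $V$ have at least two completions. The set of tensors with at least two completions is constructible over $\mathbb Q$, so it contains every generic point. ∎

*Discussion.* A connected mask with more than one independent cycle has $\Delta\ge3$, so part (b) yields uniqueness from $R=22$ onward. For all $R$ with $\Delta\le(R-1)/2$, Theorem 5.1 and part (a) leave only $\Delta-1$ values of $F$ undecided. We do not claim that the constant $1/7$ is optimal.

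Some degree restriction is needed in both directions of (b). The example in subsection 5.1 has a large surplus and infinitely many completions. Conversely, an $R\times R$ block together with one full row and one full column through it has $I+J+(R-1)^2-1$ fibers, and it gives uniqueness by Lemma 2.2. For real tensors, the uniqueness statements remain valid, but the additional completions at $s=r^2$ need not be real.

### 5.3. Random masks

**Corollary 5.3.** *Let $I=J=n\to\infty$ and $R_1+R_2=o(n)$, and fix $\varepsilon>0$. Observe $F$ distinct fibers of a generic tensor, chosen uniformly at random. The following statements hold with probability tending to one.*

*(a) Let $R_3\ge\max(R_1,R_2)$ and $F^*=\max(n\ln n,R_1R_2)$. The completion is unique if $F\ge(1+\varepsilon)F^*$, and there are infinitely many completions if $F\le(1-\varepsilon)F^*$.*

*(b) For any $R_3$, the completion is unique if $F\ge\max(16\,dn\ln n,\ (1+\varepsilon)R_1R_2)$.*

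*Proof.* We use the classical fact that, with probability tending to one, the random bipartite graph is connected for $F\ge(1+\varepsilon)n\ln n$ and has an isolated vertex for $F\le(1-\varepsilon)n\ln n$. The negative statement then follows from Lemma 2.1(a).

For the positive statements, a Chernoff bound gives $\Delta\le6F/n$ with probability tending to one. Then $2dn+(p+q+1)\Delta=o(F)$, while $pq\le F/(1+\varepsilon)$. Hence $s\ge\theta+\Delta-d$ for large $n$, and Theorem 5.1 proves (a).

For (b), it remains to check $d$-completability, on the full grid and with any one row or column deleted. Fix one of these $2n+1$ grids. Its entries are linear functionals on the space of matrices $XB_0^{\mathrm T}+A_0Y^{\mathrm T}$, which has dimension $\rho\le2dn$. By genericity, permuting rows and columns maps bases of such functionals to bases. Suppose that the entries drawn so far span a subspace of codimension $m$. Every basis has at least $m$ members outside it. Averaging over permutations shows that at least a fraction $m/\rho$ of the grid lies outside it.

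A uniform draw falls in the fixed grid with probability at least $1/2$. Each draw thus multiplies the expected codimension by at most $1-1/(4dn)$. After $F$ draws with replacement, this expectation is at most $2dn\cdot n^{-4}\le2n^{-2}$, and drawing without replacement can only help. A union bound and Theorem 5.1 finish the proof. ∎

For comparison, let all ranks equal $R$, with $R/\ln n\to\infty$ and $R=o(n)$. If $F\le(1-\varepsilon)nR$, then $\Delta\le R$ with probability tending to one, and the conditions of [13] fail. The threshold in (a) is smaller than $nR$ by the unbounded factor $\min(R/\ln n,\ n/R)$.

## 6. Conclusion

A generic tensor of low multilinear rank can be determined by its observed fibers even when no fully observed submatrix constrains its mode-1 or mode-2 subspace. For multilinear rank $(R,R,R)$ and at most $(R-1)/7$ fibers in each row and column of the mask, uniqueness over $\mathbb C$ is equivalent to connectivity together with $F\ge I+J+(R-1)^2$. For other ranks we obtained a sufficient condition, which gives the sharp threshold for random square masks when $R_3\ge\max(R_1,R_2)$ and $R_1+R_2=o(n)$. We have not determined the exact count for unequal ranks, nor whether the completion can be computed efficiently on these masks.

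## REFERENCES

[1] M. Ashraphijuo, V. Aggarwal, and X. Wang, *Deterministic and probabilistic conditions for finite completability of low-Tucker-rank tensor*, IEEE Trans. Inform. Theory, 65 (2019), pp. 5380–5400.

[2] J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and M. Larson, *Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes*, arXiv:2405.00778.

[3] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, *Some intersection theorems for ordered sets and graphs*, J. Combin. Theory Ser. A, 43 (1986), pp. 23–37.

[4] R. Connelly, *Generic global rigidity*, Discrete Comput. Geom., 33 (2005), pp. 549–563.

[5] L. De Lathauwer, B. De Moor, and J. Vandewalle, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1253–1278.

[6] D. Garamvölgyi, B. Jackson, T. Jordán, and S. Villányi, *Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs*, arXiv:2511.00298.

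[7] H. Hamaguchi and S. Tanigawa, *Sample complexity of low-rank tensor recovery from uniformly random entries*, arXiv:2408.03504.

[8] S. Kopparty, G. Moshkovitz, and J. Zuiddam, *Geometric rank of tensors and subrank of matrix multiplication*, in Proceedings of the 35th Computational Complexity Conference, 2020.

[9] D. Kressner, M. Steinlechner, and B. Vandereycken, *Low-rank tensor completion by Riemannian optimization*, BIT Numer. Math., 54 (2014), pp. 447–468.

[10] A. Singer and M. Cucuringu, *Uniqueness of low-rank matrix completion by rigidity theory*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 1621–1641.

[11] S. S. Sofi and L. De Lathauwer, *Tensor train completion from fiberwise observations along a single mode*, arXiv:2509.18149.

[12] M. Sørensen and L. De Lathauwer, *Fiber sampling approach to canonical polyadic decomposition and application to tensor completion*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 888–917.

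[13] M. Sørensen, S. Hendrikx, and L. De Lathauwer, *Multilinear singular value decomposition based completion with fibers observed in a single mode*, manuscript; conference version in Proceedings of the 2023 IEEE Statistical Signal Processing Workshop, pp. 566–570.

[14] S. Tanigawa, *Sufficient conditions for the global rigidity of graphs*, J. Combin. Theory Ser. B, 113 (2015), pp. 123–140.
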